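# Limits of Regularity Preserving Denoising for Self-Similar and Localisable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Echelard and Lévy Véhel proposed a wavelet method meant to restore, almost surely, the Hölder exponent of locally scale invariant signals observed in Gaussian white noise. We determine how far any method can go in this direction. Consider symmetric $\gamma$-stable, $H$-self-similar signals with stationary increments, where $1<\gamma<2$ and $1/\gamma<H<1$. The smallest asymptotic error that a denoiser can guarantee on their Hölder exponent in a range of scales is exactly $H/(\gamma(2H+1))$. For the local Hölder exponent itself it is exactly $1/(2\gamma)$. The latter value holds for every $\gamma>1$ if stability is replaced by non-degeneracy and finite moments of all orders below $\gamma$. Both lower bounds remain true when $H$ and $\gamma$ are known and the increments are mixing. For signals that are locally fractional Brownian, with the corresponding Hölder exponent, regularity can be preserved in probability, but no denoiser preserves it almost surely for all of them.

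## 1 Recalls on regularity and scale invariance, and notations

A *signal* is a random element of $C_0$, the space of continuous functions on $[0,1]$ that vanish at $0$. Processes on $\mathbb R$ become signals by restriction. We write $\log$ for the base-2 logarithm, and $C$ for positive constants that may change from line to line.

For an interval $I$ and $0<s<1$, put $[f]_{s,I}=\sup_{x\ne y\in I}|f(x)-f(y)|/|x-y|^s$. The *local Hölder exponent* $\alpha_f(u)\in[0,1]$ is the supremum of the $s$ for which $[f]_{s,I}<\infty$ on some neighbourhood $I$ of $u$ in $[0,1]$. The modulus of continuity of $f$ is $\omega_f$.

Fix a bounded orthonormal scaling function $\phi$ and wavelet $\psi$, supported in $[0,S]$ with $S$ an integer. Put $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$, and define $\phi_{jk}$ likewise. These functions are supported in $[0,1]$ for $0\le k<N_j:=2^j-S+1$. A *window* is a non-decreasing integer sequence $h(n)\le n$ that tends to infinity. The *exponent in a range of scales* introduced in [1] is
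$$\alpha_f(h(n),n)=\min_{h(n)\le j\le n}\frac{\log D_j(f)}{-j},\qquad D_j(f)=\max_{0\le k<N_j}2^{j/2}|\langle f,\psi_{jk}\rangle|.$$
It describes the roughness perceived at resolution $n$.

A process on $\mathbb R$ is *$H$-sssi* if $r^{-H}(X(u+r\,\cdot)-X(u))$ has the law of $X$ for all $u$ and all $r>0$. Its increments are *mixing* if the shifts $X\mapsto X(u+\cdot)-X(u)$ are mixing. Fractional Brownian motion of index $H$ is denoted $B_H$. We use two classes of signals.

* For $1<\gamma\le\infty$, $\mathcal S_\gamma$ consists of the continuous sssi processes with index $H\in(1/\gamma,1)$ that are almost surely (a.s.) not identically zero on $[0,1]$ and satisfy $\mathbb E|X(1)|^q<\infty$ for all $0<q<\gamma$.
* For $1<\gamma<2$ and $1/\gamma<H<1$, $\mathcal A_{H,\gamma}\subset\mathcal S_\gamma$ consists of the non-zero, continuous, symmetric $\gamma$-stable $H$-sssi processes.

A signal is *localisable* at $u\in(0,1)$, with exponent $H\in(0,1)$ and local form $X'_u$, if
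$$X_{u,r}:=r^{-H}\big(X(u+r\,\cdot)-X(u)\big)$$
converges in law to $X'_u$ as $r\to0$, for the topology of uniform convergence on compact sets. This is the strong localisability of [2]. We also require that $X'_u$ be a.s. not identically zero on $[0,1]$.

## 2 Statement of the problem

At resolution $n$ the data are
$$Y_n(t)=\int_0^tX(x)\,dx+\sigma_nW_n(t),\qquad t\in[0,1],\quad\sigma_n=2^{-n/2}.$$
The $W_n$ are Brownian motions. Their joint law is arbitrary, and the sequence $(W_n)$ is independent of $X$. The noisy wavelet coefficients are $y_{jk}=\int\psi_{jk}\,dY_n$. If $Q_{n,f}$ is the law of $Y_n$ given $X=f$, Pinsker's inequality gives
$$d_{TV}(Q_{n,f},Q_{n,g})\le\|f-g\|_2/\sigma_n.\tag{1}$$

Echelard and Lévy Véhel [1] keep the $y_{jk}$ up to a cut-off scale and clip them beyond it. Their Proposition 7 states that the output has the right exponent in the limit, a.s. or in probability, provided an estimator of the exponent converges in the same sense. They give such an estimator under conditions on the wavelet coefficients, and they recommend the method for localisable signals, a class that includes sssi ones. We ask what scale invariance alone allows a denoiser to guarantee.

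This is a question about estimators. The exponent of a denoised signal $\hat X_n$, whether computed globally or near a point, is a measurable function $T_n$ of $Y_n$. Conversely, given a real statistic $T_n$, put $J=\lfloor h(n)/2\rfloor$ and
$$\hat X_n=\sum_{0\le k<N_J}\Big(\int\phi_{Jk}\,dY_n\Big)\phi_{Jk}+\sum_{j=h(n)}^n\ \sum_{0\le k<N_j}\operatorname{sgn}(y_{jk})\,2^{-j(T_n+1/2)}\psi_{jk}.$$
Then $\alpha_{\hat X_n}(h(n),n)=T_n$. The first sum tends to $X$ in $L^2$, and the second has squared norm at most $\sum_{j\ge h(n)}2^{-2jT_n}$. So $\hat X_n\to X$ whenever $T_n$ is asymptotically bounded below by a positive constant, as is the case for all the estimators constructed below.

Let $a,b\ge0$. We say that $(T_n)$ *tracks a target $\tau_n(X)$ within $(a,b)$* on a class of signals if, for each $X$ in the class, the distance from $T_n-\tau_n(X)$ to $[-a,b]$ tends to $0$. The convergence may be in probability or a.s. Thus $a$ bounds undersmoothing and $b$ bounds oversmoothing. We ask for no uniformity in $X$, so a lower bound must exhibit one fixed signal on which the method keeps failing.

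The results are as follows.

1. The localisability exponent can always be estimated in probability. Almost sure recovery of the Hölder exponent is impossible, even among signals with local form $B_H$ and Hölder exponent $H$ everywhere, with only two possible values of $H$ (Theorem 1 and Corollary 1).
2. On $\mathcal S_\gamma$, and on each $\mathcal A_{H,\gamma}$, the local exponent can be tracked within $(a,b)$ if and only if $a+b\ge1/\gamma$ (Theorem 2 and Corollary 3).
3. On $\mathcal A_{H,\gamma}$, for any window, $\alpha_X(h(n),n)$ can be tracked within $(a,b)$ if and only if
$$a+b\ge\frac1\gamma\Big(1-\frac1{1+2H}\Big)$$
(Theorem 3). This error is due entirely to the noise. The second factor is the proportion of scales beyond the cut-off $n/(1+2H)$.

Earlier positive results rest on additional structure. They cover noisy fractional Brownian motion [3], linear multifractional stable motion [4], certain multistable processes [5], and the parameters $H$ and $\gamma$ of stable sssi processes under further assumptions [6]. A different roughness index, based on power variations, is estimated in [7].

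For deterministic functions, smoothness is known not to be estimable without restrictions. The usual restriction is also called self-similarity, but it is a lower bound on wavelet coefficients [8, 9]. Theorem 2 shows that exact self-similarity in law cannot replace it. The diagonal step in its proof follows a classical pattern [10, 11], and the work lies in carrying it out among sssi processes with fixed indices. The category argument behind Theorem 1 adapts an idea of Blackwell [12] on sequences of bits. To our knowledge, the two sharp constants and Theorem 1 are new.

Section 3 estimates the scaling exponent, and Section 4 treats localisable signals. Section 5 constructs the sssi signals needed for the lower bounds. Sections 6 and 7 establish the two sharp constants.

## 3 Estimating the scaling exponent

Fix $u\in(0,1)$. Let $\Delta_F(r)$ be the uniform distance on $[u,u+r]$ from a function $F$ to the affine functions. For large $n$, put
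$$r_n=2^{-n/3},\qquad \hat H_n=\frac{\log\Delta_{Y_n}(r_n)}{\log r_n}-1.$$
This is a log-increment estimator of the type used in [5], adapted to noisy data.

**Proposition 1.**

1. *If $X$ is localisable at $u$ with exponent $H$, then $\hat H_n-H=O_{\mathbb P}(1/n)$.*
2. *If $X\in\mathcal S_\gamma$ has index $H$, then a.s. $\hat H_n\to H$ and $H-1/\gamma\le\alpha_X(u)\le H$.*

*Proof.* Let $\|g\|_*$ be the uniform distance on $[0,1]$ from a primitive of $g$ to the affine functions. This continuous seminorm vanishes only on constants. Put $V_n=\|X_{u,r_n}\|_*$ and $F=\int_0^\cdot X$, so that $\Delta_F(r_n)=r_n^{1+H}V_n$.

By the Borel–Cantelli lemma, $|W_n-W_n(u)|\le n\sqrt{r_n}$ on $[u,u+r_n]$ for all large $n$. Since $\sigma_n\sqrt{r_n}=r_n^2$,
$$\Delta_{Y_n}(r_n)=r_n^{1+H}\big(V_n+O(nr_n^{1-H})\big)\quad\text{a.s.}$$
In case 1, $V_n$ converges in law to a positive variable, and the claim follows.

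In case 2, the sequence $(V_n)$ is stationary, positive and integrable. Hence $V_n\le n^2$ eventually. By Birkhoff's theorem its averages converge to a positive limit. For each $\varepsilon>0$, $\max_{n<m\le(1+\varepsilon)n}V_m$ is therefore eventually bounded away from $0$. As $\Delta_F$ is non-decreasing, $V_n\ge2^{-\varepsilon n}V_m$ for these $m$. Thus $\log V_n=o(n)$ and $\hat H_n\to H$.

If $[X]_{s,I}<\infty$ near $u$, then $\Delta_F(r)=O(r^{1+s})$, so $s\le H$. The lower bound on $\alpha_X(u)$ is Kolmogorov's continuity criterion. ∎

In particular, a single denoiser preserves the local exponent a.s. on all of $\mathcal S_\infty$. We shall see that this fails for localisable signals, and also on $\mathcal S_\gamma$ for every finite $\gamma$.

## 4 Almost sure denoising of localisable signals

**Theorem 1.** *Let $(T_n)$ be an estimator. Let $\mathcal H$ be the set of $H'\in(0,1)$ such that $T_n\to H'$ in probability when the signal is $B_{H'}$. Let $\alpha:[0,1]\to(0,1)$ be continuous, and let $Z$ be a signal with $\alpha_Z\equiv\alpha$ a.s. There is a signal $X$ such that:*

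1. *$\alpha_X\equiv\alpha$ a.s.;*
2. *wherever $Z$ is localisable, so is $X$, with the same exponent and local form;*
3. *when the signal is $X$, a.s. every element of $\mathcal H\cap[\max\alpha,1)$ is a cluster point of $(T_n)$.*

So a method that works for every fractional Brownian motion returns, infinitely often, an exponent arbitrarily close to $1$ on some signal with the same local forms and regularity as $Z$.

The proof has two steps. We first show that any signal can be moved into any non-meagre Borel set without changing its local forms. We then show that the estimator fails on a residual set.

Let $\mathcal P$ be the countable set of polynomials with rational coefficients that vanish at $0$. Put $\varphi(r)=r(1+\ln(1/r))$, which increases on $(0,1]$.

**Lemma 1.** *Let $\mathcal F$ be a Fréchet space, continuously embedded in $C_0$, in which $\mathcal P$ is dense. Let $\mathcal G\subset\mathcal F$ be Borel and non-meagre, and let $Z$ be a random element of $\mathcal F$. On an extended probability space there is a random $R\in\mathcal F$ such that $Z+R\in\mathcal G$ and $\omega_R(r)/\varphi(r)\to0$ in probability as $r\to0$.*

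*Proof.* By the Baire property, $\mathcal G\supset\bigcap_{i\ge0}O_i$, where $O_0$ is open and non-empty and the other $O_i$ are open and dense. Let $d$ be a complete metric for $\mathcal F$. Whenever we choose a polynomial, we take the first suitable one in a fixed enumeration of $\mathcal P$. This makes all choices measurable.

Choose $P_0$ with $x_0=Z+P_0\in O_0$, and put $\rho_0=\frac12\min(1,d(x_0,O_0^c))$. Suppose $x_{i-1}$ and $\rho_{i-1}$ are known. Starting from $t_0=1$, choose successively for $l=1,\dots,2^i$ a polynomial $P_{i,l}$ with
$$x_{i-1}+P_{i,l}\in O_i,\qquad d(x_{i-1}+P_{i,l},x_{i-1})<\rho_{i-1}/2,\qquad2\|P_{i,l}\|_\infty<2^{-i}\varphi(t_{l-1}),$$
and then set $t_l=\min\big(t_{l-1}/2,\exp(-2^i\|P_{i,l}'\|_\infty)\big)$. The choice is possible because the first condition defines a dense open set and the other two define a neighbourhood of $0$.

Using the uniform bound for $r\ge t_{l-1}$ and the derivative for $r\le t_l$, we get
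$$\omega_{P_{i,l}}(r)\le2^{-i}\varphi(r)\qquad\text{for }r\in(0,1]\setminus(t_l,t_{l-1}).$$
These $2^i$ exceptional intervals are disjoint. Let $P_i=P_{i,l}$ for an index $l$ drawn uniformly and independently of everything before. Then
$$\mathbb P\big(\omega_{P_i}(r)>2^{-i}\varphi(r)\big)\le2^{-i}\qquad\text{for every }r\in(0,1].\tag{2}$$
Set $x_i=x_{i-1}+P_i$ and $\rho_i=\frac12\min(\rho_{i-1},d(x_i,O_i^c))$.

The closed balls $\bar B(x_i,\rho_i)\subset O_i$ are nested, and their radii tend to $0$. So $R=\sum_{i\ge0}P_i$ converges in $\mathcal F$, and $Z+R\in\mathcal G$. By (2), outside an event of probability at most $2^{-m}$,
$$\omega_R(r)\le r\sum_{i\le m}\|P_i'\|_\infty+2^{-m}\varphi(r).$$
Divide by $\varphi(r)$, let $r\to0$, and then let $m\to\infty$. ∎

*Proof of Theorem 1.* Let $\mathcal F=\{f\in C_0:\alpha_f\ge\alpha\text{ on }[0,1]\}$. This is a Fréchet space for the seminorms $[f]_{s,I}$, where $I$ is closed with dyadic endpoints and $s<\min_I\alpha$ is rational.

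The set $\mathcal P$ is dense in $\mathcal F$. Indeed, uniform convergence together with a bound on $[\cdot]_{s',I}$ implies convergence for $[\cdot]_{s,I}$ when $s<s'$. This applies to the dyadic piecewise linear interpolants of $f$, and then to the Bernstein polynomials of each interpolant. In particular $\mathcal F$ is separable, and signals with paths in $\mathcal F$ are Borel random elements of it.

Let $H'\in\mathcal H$ with $H'\ge\max\alpha$, so that $B_{H'}\in\mathcal F$ a.s. By the spectral representation of $B_{H'}$, its Cameron–Martin space contains every smooth compactly supported function vanishing at $0$. After restriction to $[0,1]$, it contains $\mathcal P$. The support of the law of $B_{H'}$ in $\mathcal F$ is thus non-empty, closed and invariant under translation by $\mathcal P$. It is therefore all of $\mathcal F$.

For an integer $k\ge1$, set
$$\mathcal G_{H',k}=\{f\in\mathcal F:\limsup_nQ_{n,f}(|T_n-H'|<1/k)=1\}.$$
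By (1) this is a $G_\delta$ set. When $f=B_{H'}$, the probabilities in its definition tend to $1$ in mean, hence a.s. along a subsequence. So $\mathcal G_{H',k}$ has full measure for $B_{H'}$ and is dense.

Next, let $I$ have dyadic endpoints and midpoint $c$, and let $s\in(\max_I\alpha,1)$ be rational. The closed set $\{f:[f]_{s,I}\le k\}$ has empty interior. Indeed, one leaves it by adding any non-zero multiple of $|\cdot-c|^{s'}-c^{s'}\in\mathcal F$, where $s'=\max_I\alpha$. Outside the countable union of these sets, $\alpha_f\equiv\alpha$.

Let $\mathcal G$ be the intersection of the complement of this union with the sets $\mathcal G_{H',k}$, for all $k$ and for $H'$ in a countable dense subset of $\mathcal H\cap[\max\alpha,1)$. Take $X=Z+R$ as in Lemma 1.

Claim 1 holds because $X\in\mathcal G$. Claim 2 holds because $\varphi(r)=o(r^H)$ for every $H<1$. Finally, given $X=f\in\mathcal G_{H',k}$, Fatou's lemma shows that $|T_n-H'|<1/k$ infinitely often with probability $1$. The set of cluster points is closed, which gives claim 3. ∎

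**Corollary 1.** *Fix $0<H_0<H_1<1$. Consider the signals which, for some $H\in\{H_0,H_1\}$, have local form $B_H$ at every point of $(0,1)$ and satisfy $\alpha_X\equiv H$ a.s. On this class $\hat H_n\to\alpha_X(u)$ in probability, but no estimator converges a.s. to $\alpha_X(u)$ for all its members.*

*Proof.* The first claim is Proposition 1. An a.s. consistent estimator would have $H_1\in\mathcal H$, and Theorem 1 with $Z=B_{H_0}$ gives a contradiction. ∎

The localisability exponent cannot even be read from the whole noiseless path. This is the analogue of Blackwell's theorem [12].

**Corollary 2.** *Let $T:C_0\to\mathbb R$ be Borel. For every $H\in(0,1)$, with at most one exception, there is a signal $X$ with local form $B_H$ at every point of $(0,1)$ such that $T(X)\ne H$ a.s.*

*Proof.* Any two of the sets $\{T\ne H\}$ cover $C_0$, so at most one of them is meagre. Apply Lemma 1 with $\mathcal F=C_0$ and $Z=B_H$. ∎

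## 5 Self-similar signals with prescribed regularity

Fix $\gamma\in(1,\infty)$ and $H\in(1/\gamma,1)$. We combine two known devices. The first is the sum of randomly dilated pulses [13, 14]. The second is the use of null recurrent Markov chains to build mixing stable processes [15]. Stable sssi processes whose exponent exceeds $H-1/\gamma$ are known, see [16, 17]. We need a family in which the exponent can be changed at will while the law barely moves.

Call $p=(p_k)_{k\ge0}$ *admissible* if $p_0=1$, $p$ is non-increasing, $p_k\to0$ and $\sum_kp_k=\infty$. Put
$$w(N)=\sum_{k<N}p_k,\qquad\beta(p)=\limsup_{N\to\infty}\frac{\log w(N)}{\log N}\in[0,1].$$
Note that $w(N)/N$ is non-increasing and at most $1$.

Let $\tau$ be an integer variable with $\mathbb P(\tau>k)=p_k$. Consider the Markov chain that moves from $k\ge1$ to $k-1$, and from $0$ to a copy of $\tau-1$. It is null recurrent, with invariant measure $(p_k)$. Run it over $\mathbb Z$ under this measure, and let $A\subset\mathbb Z$ be the set of its visits to $0$. This defines a shift invariant $\sigma$-finite measure $\mu_p$ on sets $A$. The first non-negative point of $A$ equals $k$ with mass $p_k$, and the subsequent gaps are independent copies of $\tau$.

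Let $g(x)=\max(0,\min(x,1-x))$ be the tent pulse. Let $m_p$ be the image of $\mu_p\otimes\mathrm{Leb}_{[0,1)}$ under
$$(A,v)\mapsto G=\sum_{k\in A}g(\cdot+v-k).$$
The measure $m_p$ is invariant under real translations. Each train $G$ is $1$-Lipschitz with values in $[0,1/2]$. Since $\mu_p(A\cap[0,N)\ne\emptyset)=w(N)$, a closed interval $I$ of length $\ell\ge0$ satisfies
$$m_p(G\not\equiv0\text{ on }I)\le w(\lceil\ell\rceil+1),\qquad m_p(I\text{ contains a whole pulse of }G)\ge w(\lfloor\ell\rfloor-1).\tag{3}$$

Let $\nu$ be the symmetric measure on $\mathbb R\setminus\{0\}$ with $\nu(|z|>x)=x^{-\gamma}$ if $\gamma<2$, and $\nu(|z|>x)=\min(1,x^{-\gamma})$ if $\gamma\ge2$. Let $\Pi$ be a Poisson process with intensity $\nu(dz)\,\lambda^{-1}d\lambda\,m_p(dG)$, where $\lambda>0$. Define
$$X_p(t)=\sum_{(z,\lambda,G)\in\Pi}z\lambda^{-H}\big(G(\lambda t)-G(0)\big).\tag{4}$$
Given the triples $(|z|,\lambda,G)$, this is a series with independent random signs. The following proposition is proved in the appendix.

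**Proposition 2.** *Let $p$ be admissible.*

1. *The series (4) defines an $H$-sssi process with a continuous version and mixing increments. It is symmetric $\gamma$-stable if $\gamma<2$. For $0<q<\gamma$, $\mathbb E|X_p(1)|^q$ is bounded uniformly in $p$.*
2. *Almost surely, $\alpha_{X_p}\equiv H-\beta(p)/\gamma$.*
3. *For an integer $N$, the law on $[0,1]$ of the part of (4) with $\lambda\le N$ depends only on $p_0,\dots,p_N$. If admissible sequences $p^{(i)}$ agree with $p$ on initial segments whose lengths tend to infinity, then $X_{p^{(i)}}\to X_p$ in law in $C_0$.*

For instance, when $\gamma<2$, the choice $p_k=1/(k+1)$ gives a stable process with mixing increments and the same Hölder exponent as $B_H$.

## 6 Estimating the local exponent of a self-similar signal

Keep $H$ and $\gamma$ fixed. Let $\mathcal M(\alpha)$ be the set of $X\in\mathcal S_\gamma$ with index $H$, mixing increments, $\mathbb E|X(1)|=1$ and $\alpha_X\equiv\alpha$ a.s. When $\gamma<2$ we also require $X$ to be symmetric $\gamma$-stable. In that case the law of each increment $X(t)-X(s)$ is the same for all members of all the classes $\mathcal M(\alpha)$.

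**Theorem 2.** *Let $H-1/\gamma\le\alpha<\alpha'\le H$. Let $E_n$ be measurable sets such that $\mathbb P(Y_n\in E_n)\to1$ for every signal in $\mathcal M(\alpha')$. Then there is a signal in $\mathcal M(\alpha)$ for which $\mathbb P(Y_n\in E_n)\to1$ along a set of resolutions of upper density one.*

*Proof.* Put $\beta=\gamma(H-\alpha)$ and $\beta'=\gamma(H-\alpha')$, so that $0\le\beta'<\beta\le1$. Choose $\beta_i\in(\beta',\beta)$ increasing to $\beta$.

We use the signals $X_p/\mathbb E|X_p(1)|$, and write $\pi_n(p)$ for the corresponding value of $\mathbb P(Y_n\in E_n)$. By uniform integrability, the convergence in Proposition 2(3) survives this normalisation. By (1), $f\mapsto Q_{n,f}(E_n)$ is bounded and continuous. Hence $\pi_n(p')$ is as close as we wish to $\pi_n(p)$ once $p'$ agrees with $p$ on a long enough initial segment.

We build admissible sequences $p^{(i)}$ with two properties: $p^{(i)}_k\le(k+1)^{\beta_i-1}$ for all $k$, and $p_k^{(i)}$ is a constant multiple of $(k+1)^{\beta'-1}$ for large $k$. Start from $p^{(1)}_k=(k+1)^{\beta'-1}$ and $n_0=K_0=0$.

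The signal attached to $p^{(i)}$ belongs to $\mathcal M(\alpha')$. So there is $n_i>i\,n_{i-1}$ such that
$$\pi_n(p^{(i)})>1-1/i\qquad\text{for }n_i\le n\le i\,n_i.$$
Choose $M_i>K_{i-1}$ so that these inequalities hold for every admissible sequence that agrees with $p^{(i)}$ up to $M_i$, and so that $v_i:=p^{(i)}_{M_i}\le1/i$. Let $K_i\ge M_i$ be the largest integer with $v_i\le(K_i+1)^{\beta_i-1}$. Define
$$p^{(i+1)}_k=\begin{cases}p^{(i)}_k,&k\le M_i,\\ v_i,&M_i\le k\le K_i,\\ v_i\big((k+1)/(K_i+1)\big)^{\beta'-1},&k\ge K_i.\end{cases}$$
This sequence is admissible and bounded by $(k+1)^{\beta_i-1}$, so the induction continues.

The limit $p$ agrees with $p^{(i)}$ up to $M_i$ and decreases to $0$. The bound $p_k\le(k+1)^{\beta-1}$ gives $\beta(p)\le\beta$. The maximality of $K_i$ gives
$$w(K_i+1)\ge(K_i+1)v_i\ge\tfrac12(K_i+1)^{\beta_i}.$$
So $p$ is admissible and $\beta(p)=\beta$. Its signal belongs to $\mathcal M(\alpha)$, and $\pi_n(p)\to1$ along $\bigcup_i[n_i,i\,n_i]$. ∎

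**Corollary 3.** *Let $1<\gamma<\infty$ and $a,b\ge0$. If $a+b\ge1/\gamma$, some estimator tracks $\alpha_X(u)$ within $(a,b)$ a.s. on $\mathcal S_\gamma$. If $a+b<1/\gamma$, none does so in probability, even on $\mathcal M(H)\cup\mathcal M(H-1/\gamma)$ for a single $H\in(1/\gamma,1)$.*

*Proof.* In the first case, Proposition 1 shows that $\hat H_n-\min(a,1/\gamma)$ works.

In the second case, take $\varepsilon>0$ with $a+b+2\varepsilon<1/\gamma$. If $(T_n)$ tracks the exponent, Theorem 2 applies to $E_n=\{T_n\ge H-a-\varepsilon\}$ with $\alpha'=H$. It yields a signal with exponent $H-1/\gamma$ for which $\limsup_n\mathbb P(T_n-\alpha_X(u)>b+\varepsilon)=1$. This is a contradiction. ∎

**Remark 1.** The proofs of Theorems 1 and 2 use only that $\sigma_n>0$. They remain valid however fast the noise level decreases.

## 7 Denoising stable signals beyond the cut-off scale

A more modest aim is to match the roughness that the clean signal shows at the same resolution. Without noise this can be done exactly. Put
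$$\kappa=1-\frac1{1+2H}=\frac{2H}{1+2H}.$$

**Theorem 3.** *Let $1<\gamma<2$, $1/\gamma<H<1$ and $a,b\ge0$, and let $h$ be any window. If $a+b\ge\kappa/\gamma$, some estimator tracks $\alpha_X(h(n),n)$ within $(a,b)$ a.s. on $\mathcal A_{H,\gamma}$. If $a+b<\kappa/\gamma$, none does so in probability, even on the members of $\mathcal A_{H,\gamma}$ with mixing increments.*

The proof runs as follows. Lemma 2 shows that, up to logarithmic errors, $-\log D_j$ follows a curve with slopes between $H-1/\gamma$ and $H$. The data reveal this curve up to the cut-off, which gives the upper bound. Lemmas 3 and 4 show that the two extreme continuations can be indistinguishable.

Throughout the section, $j$ is large enough that $j\ge2$ and $2^j\ge2S$. For $X\in\mathcal A_{H,\gamma}$, consider the stable vector $(2^{j(H+1/2)}\langle X,\psi_{jk}\rangle)_{0\le k<N_j}$. Let $b_X(j)$ be the mass that its Lévy measure gives to $\{\|x\|_\infty>1\}$, and put $q_X(j)=\gamma^{-1}\log b_X(j)$. The quantity $b_X(j)$ is additive over independent summands, and $b_{\delta X}=\delta^\gamma b_X$ for $\delta>0$. Its role for maxima of stable sequences is classical [18].

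**Lemma 2.** *For $X\in\mathcal A_{H,\gamma}$, $q_X(j)$ is finite and*
$$0\le q_X(j')-q_X(j)\le(j'-j+1)/\gamma\qquad(j'\ge j).\tag{5}$$
*Moreover, with $C$ depending only on $\gamma$,*
$$\mathbb P\big(|\log D_j(X)+jH-q_X(j)|>3\log j\big)\le C/j^2.\tag{6}$$

*Proof.* The vector above has the law of $(Z_k)_{0\le k<N_j}$, where $Z_k=\int X(t)\psi(t-k)\,dt$ is a stationary sequence.

Suppose that $Z_0=0$ a.s. By the sssi property and continuity, a.s. $\int X(x+rt)\psi(t)\,dt=0$ for all $x$ and all $r>0$. Mollify $X$ and let $r\to0$. Taylor's formula shows that the mollified path has zero derivative of order $M$, where $M$ is the order of the first non-zero moment of $\psi$. So $X$ is a polynomial, which contradicts $\alpha_X(u)\le H$. Hence $b_X(j)>0$.

Lévy measures are compatible with coordinate projections, so $b_X$ is non-decreasing. Also, $N_{j'}$ consecutive indices are covered by $2^{j'-j+1}$ blocks of length $N_j$. Stationarity and a union bound give (5).

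For (6), put $\varrho=b_X(j)^{1/\gamma}$. LePage's representation [19], in polar coordinates for $\|\cdot\|_\infty$ and with Gaussian multipliers, reads
$$(Z_k)_{0\le k<N_j}\overset{d}{=}c_\gamma\,\varrho\sum_{i\ge1}\Gamma_i^{-1/\gamma}\xi_i\Theta_i.$$
Here the $\Gamma_i$ are unit rate Poisson arrival times, the $\xi_i$ are i.i.d. standard normal, and the $\Theta_i$ are i.i.d. with $\|\Theta_i\|_\infty=1$. The three sequences are independent, and $c_\gamma=(\mathbb E|\xi_1|^\gamma)^{-1/\gamma}$.

Given $(\Gamma_i)$ and $(\Theta_i)$, the vector is Gaussian. Therefore
$$\mathbb E\max_k|Z_k|\le C\varrho\sqrt j\ \mathbb E\Big(\sum_i\Gamma_i^{-2/\gamma}\Big)^{1/2}\le C\varrho\sqrt j,$$
because the last sum is positive $\gamma/2$-stable and $\gamma>1$. Some coordinate has conditional standard deviation at least $c_\gamma\varrho\,\Gamma_1^{-1/\gamma}$. Hence $\mathbb P(\max_k|Z_k|<\varrho j^{-3})\le Cj^{-3}\,\mathbb E\Gamma_1^{1/\gamma}$. Together with Markov's inequality, this proves (6). ∎

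For an integer $L\ge1$, let $X_L$ be the process (4) with $p_k=\min(1,L/(k+1))$. Its pulses start at least $L$ apart, and $w(2^j)\le\min(2^j,2jL)$.

**Lemma 3.** *We have $b_{X_L}(j)\le C\min(2^j,jL)$. If $L>2^j$, then $b_{X_L}(j)\ge2^j/C$. The constant does not depend on $j$ or $L$.*

*Proof.* Integrating over $z$ and substituting $\lambda=2^jx$ gives
$$b_{X_L}(j)=\int_0^\infty x^{-\gamma H}\int\max_{0\le k<N_j}|d_k|^\gamma\,m_p(dG)\,\frac{dx}x,\qquad d_k=\int G(x(t+k))\psi(t)\,dt.$$
We have $|d_k|\le C\min(1,x)$. By (3), the maximum vanishes outside a set of mass at most $3\max(1,x)w(2^j)$. The resulting integral in $x$ converges because $1/\gamma<H<1$. This proves the upper bound.

Now let $L>2^j$ and $1/2\le x\le1$. At most one pulse meets $[0,2^jx]$, so at most $S+3$ of the $d_k$ are non-zero. Thus $\max_k|d_k|^\gamma\ge(S+3)^{-1}\sum_k|d_k|^\gamma$. Pulse positions have Lebesgue intensity under $m_p$, so for each $k$
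$$\int|d_k|^\gamma\,dm_p=\int_{\mathbb R}\Big|\int g(xt-s)\psi(t)\,dt\Big|^\gamma ds.$$
The right side depends only on $x$. It is positive, since the convolution of two non-zero compactly supported functions is non-zero. Sum over $k$ and integrate over $x\in[1/2,1]$. ∎

**Lemma 4.** *Let $c=\lfloor n/(1+2H)\rfloor$ and $\delta=2^{-c/\gamma}/n$. Let $L,L'>2^c$, and let $Z$ be a signal independent of $X_L$ and $X_{L'}$. The total variation distance between the laws of $Y_n$ for the signals $Z+\delta X_L$ and $Z+\delta X_{L'}$ tends to $0$ as $n\to\infty$, uniformly in $L$, $L'$ and $Z$.*

*Proof.* By Proposition 2(3), the parts of $X_L$ and $X_{L'}$ with $\lambda\le2^c$ have the same law on $[0,1]$. Let $U$ be the remaining part of either process. By (1), it suffices to show that $\delta\|U\|_2/\sigma_n\to0$ in probability, uniformly.

For $\lambda\ge1$, put $\Phi_\lambda(G)=\|G(\lambda\,\cdot)-G(0)\|_{L^2[0,1]}$. By (3), $\int\Phi_\lambda^2\,dm_p\le1$ and $m_p(\Phi_\lambda\ne0)\le3\lambda$. Hölder's inequality gives $\int\Phi_\lambda^\gamma\,dm_p\le(3\lambda)^{1-\gamma/2}$.

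Apply a union bound to the summands of norm greater than $x$, and Chebyshev's inequality to the others:
$$\mathbb P(\|U\|_2>x)\le\int_{2^c}^\infty\!\!\iint\min\Big(1,\frac{z^2\lambda^{-2H}\Phi_\lambda^2}{x^2}\Big)\,d\nu\,dm_p\,\frac{d\lambda}\lambda\le Cx^{-\gamma}\,2^{c-\gamma c(H+1/2)}.$$
Since $2^{-c(H+1/2)}\le C\sigma_n$, we obtain $\mathbb P(\delta\|U\|_2>y\sigma_n)\le C(ny)^{-\gamma}$ for all $y>0$. ∎

*Proof of Theorem 3.*

*Case $a+b\ge\kappa/\gamma$.* Choose $\vartheta\in[0,1/\gamma]$ with $\kappa\vartheta\le a$ and $\kappa(1/\gamma-\vartheta)\le b$. Truncate $\hat H_n$ to $[0,1]$ and put $c=\lfloor n/(1+2\hat H_n)\rfloor$. Define
$$\hat D_j=\begin{cases}\max_{0\le k<N_j}2^{j/2}|y_{jk}|,&j\le c,\\ \hat D_c\,2^{-(j-c)(\hat H_n-\vartheta)},&j>c,\end{cases}\qquad T_n=\min_{h(n)\le j\le n}\frac{\log\hat D_j}{-j}.\tag{7}$$
All statements in this case hold a.s. for large $n$, uniformly in $\min(h(n),c)\le j\le n$. By Proposition 1, $1-c/n\to\kappa$. By (6) and the Borel–Cantelli lemma,
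$$\log D_j=-jH+q_X(j)+O(\log j).\tag{8}$$
As $q_X$ is non-decreasing, $\log D_j\ge-jH-O(\log j)$.

Let $j\le c$, and put $s_j=2^{(j-n)/2}$. Gaussian tail bounds give $|\hat D_j-D_j|\le ns_j$. If $j\le n/4$, then $ns_j/D_j\to0$.

If $n/4<j\le c$, then $ns_j\le2^{o(n)}D_j$, so $\hat D_j\le2^{o(n)}D_j$. In this range we also have $\hat D_j\ge s_j$, because the conditional probability of the contrary, given $X$, is at most $0.7^{N_j}$. Hence $D_j\le(n+1)\hat D_j$. In both ranges, $\log\hat D_j=\log D_j+o(j)$.

For $j>c$, it follows from (7) and (8) that
$$\frac{\log\hat D_j}{-j}-\frac{\log D_j}{-j}=\frac{q_X(j)-q_X(c)-\vartheta(j-c)}j+o(1).$$
By (5) and $(j-c)/j\le1-c/n$, this lies within $o(1)$ of $[-\kappa\vartheta,\kappa(1/\gamma-\vartheta)]\subset[-a,b]$. Taking minima over the window proves the claim.

*Case $a+b<\kappa/\gamma$.* Choose resolutions $n_1<n_2<\cdots$ so that, with $c_i=\lfloor n_i/(1+2H)\rfloor$,
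$$h(n_i)\ge i\,n_{i-1}\quad\text{and}\quad c_i>n_{i-1}.$$
Put $\delta_i=2^{-c_i/\gamma}/n_i$, $L_i(0)=2^{c_i}+1$ and $L_i(1)=2^{n_i}+1$. For $\eta\in\{0,1\}^{\mathbb N}$, define
$$X^\eta=\sum_i\delta_iX_{L_i(\eta_i)}$$
with independent summands. The series converges locally uniformly, by $\sum_i\delta_i<\infty$, the uniform moment bound and Kolmogorov's criterion. Its sum belongs to $\mathcal A_{H,\gamma}$. Its increments are mixing, since products and factors of mixing systems are mixing.

Suppose that $\eta_i=0$ and $h(n_i)\le j\le n_i$. Apply Lemma 3 to the terms before $i$, to term $i$, and to the terms after $i$:
$$b_{X^\eta}(j)\le Cj2^{n_{i-1}}+Cj+C2^{n_i}\sum_{l>i}2^{-c_l}\le Cj2^{j/i}.$$
If instead $\eta_i=1$, Lemma 3 gives $b_{X^\eta}(n_i)\ge2^{n_i-c_i}n_i^{-\gamma}/C$.

Fix $\varepsilon>0$ with $a+b+4\varepsilon<\kappa/\gamma$. Summing (6) over the window shows that, with probability tending to $1$,
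$$\alpha_{X^\eta}(h(n_i),n_i)\ge H-\varepsilon\ \text{ if }\eta_i=0,\qquad\alpha_{X^\eta}(h(n_i),n_i)\le H-\kappa/\gamma+\varepsilon\ \text{ if }\eta_i=1.$$

Suppose that $(T_n)$ tracks the target in probability for every $X^\eta$. Guess $\eta_i=0$ exactly when $T_{n_i}\ge H-a-2\varepsilon$. For each $\eta$, the probability of a wrong guess tends to $0$. By dominated convergence, this remains true when the $\eta_i$ are independent fair bits. But Lemma 4, applied conditionally on the other bits, shows that this probability is at least $1/2-o(1)$. This is a contradiction. ∎

**Remark 2.** The choice $\vartheta=1/(2\gamma)$ attains the optimal symmetric error $H/(\gamma(2H+1))$ and requires no knowledge of $H$. Rule (7) follows the principle of [1], which is to trust the data up to a cut-off and extrapolate beyond it. It computes the cut-off from the self-similarity index, and it extrapolates with the midpoint of the two extreme slopes.

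**Remark 3.** Take $a=0$, so that the output may not be asymptotically rougher than the signal. Then the worst-case oversmoothing on $\mathcal A_{H,\gamma}$ is at least $2H/(\gamma(2H+1))$ for the perceived exponent, and at least $1/\gamma$ for the local exponent. This holds for every denoiser, whether or not it uses thresholding.

## Appendix: proof of Proposition 2

*Proof of 1.* Put $e(\lambda)=\min(\lambda^{1-H},\lambda^{-H})\le1$. At $t=1$, the summand in (4) has modulus at most $|z|e(\lambda)$. By (3), it vanishes outside a set of $m_p$-mass at most $2$. Since $\gamma>1$, for $0<e\le1$ and $0<q<\gamma$ we have
$$\int\min(1,z^2e^2)\,d\nu+\int_{|z|e>1}|ze|^q\,d\nu\le Ce.$$
The function $e(\lambda)$ is integrable for $d\lambda/\lambda$. So the series converges at $t=1$, and by scaling and translation at every $t$.

The same bound controls, uniformly in $p$, the variance of the jumps of $X_p(1)$ of size at most $1$, and the rate and $q$-th moment of its larger jumps. The small jumps therefore have uniformly bounded exponential moments, and the compound Poisson part has a uniformly bounded $q$-th moment. This gives the moment bound.

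The intensity of $\Pi$ is invariant under $\lambda\mapsto r\lambda$ and under the flow $\theta_u(z,\lambda,G)=(z,\lambda,G(\cdot+\lambda u))$. Hence $X_p$ is $H$-sssi. For $\gamma<2$, the homogeneity of $\nu$ makes it stable. Kolmogorov's criterion, with $1/H<q<\gamma$, gives a continuous version and shows that the laws of the $X_p$ are tight in $C_0$.

For mixing, consider the sets
$$\Omega_K=\{|z|>1/K,\ 1/K\le\lambda\le K,\ G\not\equiv0\text{ on }[-K,K]\}.$$
They have finite intensity and increase to the whole space. Null recurrence gives $\mu_p(0\in A,\ k\in A)\to0$ as $|k|\to\infty$. So the intensity of $\Omega_K\cap\theta_u^{-1}\Omega_K$ tends to $0$ as $|u|\to\infty$. Bounded functions of $\Pi\cap\Omega_K$ and of $(\theta_u\Pi)\cap\Omega_K$ are therefore asymptotically uncorrelated. Such functions are dense in $L^2$, so the flow acting on $\Pi$ is mixing. The shifts of $X_p$ are a factor of this flow.

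*Proof of 2, lower bound.* Write $\beta=\beta(p)$. The points with $|z|\le1$ contribute an $H$-sssi process with moments of all orders, so its exponent is at least $H$. The points with $|z|>1$ and $\lambda\le1$ contribute a Lipschitz function on $[0,1]$, because $\sum|z|\lambda^{1-H}\mathbf 1\{G\not\equiv0\text{ on }[0,1]\}$ has finite mean.

For $j\ge1$, let layer $j$ consist of the points with $|z|>1$ and $2^{j-1}<\lambda\le2^j$. Call a point active on an interval if $G(\lambda\,\cdot)\not\equiv0$ there. By (3), the number of points of layer $j$ active on a given dyadic interval of length $2^{-j}$ is Poisson with mean at most $2$. Put $x_j=w(2^j)^{1/\gamma}\ge1$. The expected number of points of layer $j$ that are active on $[0,1]$ and satisfy $|z|>j^{2/\gamma}x_j$ is at most $2/j^2$.

Since $\sum_j4^j/j!<\infty$, the Borel–Cantelli lemma shows that, for large $j$, each of the $2^j$ dyadic intervals has at most $j$ active points, all with $|z|\le j^{2/\gamma}x_j$. Let $U_j$ be the sum of $z\lambda^{-H}G(\lambda\,\cdot)$ over layer $j$. Every $U_j$ is Lipschitz on $[0,1]$, and for large $j$
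$$\|U_j\|_\infty+2^{-j}\operatorname{Lip}(U_j)\le Cj^3x_j2^{-jH}.$$
Thus $[U_j]_{s,[0,1]}\le Cj^3x_j2^{j(s-H)}$, which is summable for $s<H-\beta/\gamma$.

*Proof of 2, upper bound.* Fix an interval $I\subset[0,1]$ with rational endpoints and a rational $s\in(H-\beta/\gamma,1)$. Count the points of layer $j$ with $|z|>x_j$ for which $I$ contains a whole pulse of $G(\lambda\,\cdot)$. These counts are independent Poisson variables. By (3) and the monotonicity of $w(N)/N$, their means are at least $|I|/8$ for large $j$.

Along a sequence with $j^{-1}\log w(2^j)\to\beta$, infinitely many counts are therefore non-zero. The corresponding summands $F$ of (4) satisfy
$$[F]_{s,I}\ge\tfrac14x_j2^{j(s-H)}\longrightarrow\infty.$$

Condition on everything except the signs, and compute seminorms over rational points. Changing the sign of one summand $F$ changes $X_p$ by $2F$. So $[X_p]_{s,I}\ge[F]_{s,I}$ with conditional probability at least $1/2$. It follows that $[X_p]_{s,I}=\infty$ with conditional probability at least $1/2$. Each summand is Lipschitz, so this is a tail event for the signs, and its probability is $1$. There are countably many pairs $(I,s)$, which proves the claim.

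*Proof of 3.* The restriction of $G$ to $[0,N]$ is determined by $v$ and $A\cap[0,N]$. A non-empty pattern $\{k_1<\dots<k_l\}\subset[0,N]$ has $\mu_p$-mass
$$p_{k_1}\ \prod_{i<l}\big(p_{k_{i+1}-k_i-1}-p_{k_{i+1}-k_i}\big)\ p_{N-k_l}.$$
This involves only $p_0,\dots,p_N$, and the empty pattern contributes nothing. The first assertion follows.

Next, fix finitely many $t_i\in[0,1]$ and $\zeta_i\in\mathbb R$. The function $\sum_i\zeta_i(G(\lambda t_i)-G(0))$ is bounded and, by (3), vanishes outside a set of bounded $m_p$-mass. The frequencies $\lambda>N$ therefore contribute $O(N^{-H})$ to the logarithm of $\mathbb E\exp(\mathrm i\sum_i\zeta_iX_p(t_i))$, uniformly in $p$. With the first assertion, this gives convergence of the finite-dimensional distributions. Tightness was shown above. ∎

## References

[1] A. Echelard and J. Lévy Véhel, Local regularity preserving signal denoising I: Hölder exponents, preprint, 2013.

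[2] K. J. Falconer and J. Lévy Véhel, Multifractional, multistable, and other processes with prescribed local form, *J. Theoret. Probab.* 22 (2009).

[3] A. Gloter and M. Hoffmann, Estimation of the Hurst parameter from discrete noisy data, *Ann. Statist.* 35 (2007).

[4] A. Ayache and J. Hamonier, Linear multifractional stable motion: wavelet estimation of $H(\cdot)$ and $\alpha$ parameters, arXiv:1304.2995.

[5] R. Le Guével, An estimation of the stability and the localisability functions of multistable processes, arXiv:1005.1519.

[6] T. T. N. Dang and J. Istas, Estimation of the Hurst and the stability indices of a $H$-self-similar stable process, arXiv:1506.05593.

[7] R. Cont and P. Das, Measuring the roughness of a signal, arXiv:2610.05457.

[8] E. Giné and R. Nickl, Confidence bands in density estimation, *Ann. Statist.* 38 (2010).

[9] A. D. Bull, Honest adaptive confidence bands and self-similar functions, *Electron. J. Stat.* 6 (2012).

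[10] D. L. Donoho, One-sided inference about functionals of a density, *Ann. Statist.* 16 (1988).

[11] A. Dembo and Y. Peres, A topological criterion for hypothesis testing, *Ann. Statist.* 22 (1994).

[12] D. Blackwell, There are no Borel SPLIFs, *Ann. Probab.* 8 (1980).

[13] R. Cioczek-Georges, B. B. Mandelbrot, G. Samorodnitsky and M. S. Taqqu, Stable fractal sums of pulses: the cylindrical case, *Bernoulli* 1 (1995).

[14] Z. Chi, Construction of stationary self-similar generalized fields by random wavelet expansion, *Probab. Theory Related Fields* 121 (2001).

[15] J. Rosiński and G. Samorodnitsky, Classes of mixing stable processes, *Bernoulli* 2 (1996).

[16] S. Cohen and G. Samorodnitsky, Random rewards, fractional Brownian local times and stable self-similar processes, *Ann. Appl. Probab.* 16 (2006).

[17] S. Panigrahi, P. Roy and Y. Xiao, Maximal moments and uniform modulus of continuity for stable random fields, *Stochastic Process. Appl.* 136 (2021).

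[18] G. Samorodnitsky, Extreme value theory, ergodic theory and the boundary between short memory and long memory for stationary stable processes, *Ann. Probab.* 32 (2004).

[19] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*, Chapman & Hall, 1994.
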